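# Additive Decoders Disentangle and Extrapolate from Linearly Many Unlabeled Images

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with an additive decoder is known to separate the objects of a scene and to generate new combinations of them, provided that it reconstructs infinitely many exactly additive images without error. We determine how many images are needed as the number of objects $\ell$ grows. For smooth, well-conditioned, nonparametric decoders and possibly dependent latents, $O(\ell)$ unlabeled images suffice for any fixed accuracy per object. The bound does not depend on the number of pixels, it tolerates adversarial corruption, and its order in $\ell$ is optimal.

The main step is an identifiability theorem whose constants do not depend on $\ell$. A reconstruction error of $\varepsilon$ per object forces a disentanglement and extrapolation error of at most $\omega(\varepsilon)$ per object, where $\omega(\varepsilon)\to0$. The total error may grow linearly with the scene, which allows pixel noise and the occlusion of a small constant fraction of the objects. The modulus $\omega$ is optimal up to $\log\log$ factors, and it is polynomial for regular latent distributions.

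**Keywords:** Additive Decoders, Latent Identification, Compositional Generalization, Sample Complexity, Robustness

## 1 Introduction

Mahajan [2024] gives two accounts of compositional generalization. In the first, based on Lachapelle et al. [2023], the factors are continuous and *unobserved*. An additive decoder $g(z)=\sum_i g_i(z_i)$ is identifiable and extrapolates to the Cartesian product of the training marginals. This needs infinite data, zero reconstruction error and no occlusion. In the second, the factors are discrete and *observed*. There, a number of training combinations that is linear in the number of factors is conjectured to suffice, and Mahajan et al. [2025] proved this.

The second account expresses the purpose of compositionality, which is to obtain exponentially many combinations from linearly many examples. We ask whether this saving survives when the factors must be discovered.

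The existing proof suggests that it might not. It differentiates the reconstruction identity twice, on a manifold whose dimension is proportional to $\ell$. Estimating curvature from neighboring samples takes exponentially many images in that dimension [Aamari and Levrard, 2019]. Moreover, noise or occlusion produces a total squared error proportional to $\ell$. The true and learned manifolds are then much farther apart than their radii of curvature. A perturbation argument at fixed $\ell$ does not reach this regime, whatever its rate.

**Contributions.** We show that the saving does survive.

- **Dimension-free identifiability.** A small reconstruction error per object implies that, under one fixed permutation, most slots render a single true object (Theorems 4.1 and 4.2). The rate is nearly optimal (Proposition 4.3).
- **Extrapolation.** The learned decoder, and the encoder obtained by inverting it, remain accurate on new combinations of objects (Corollary 4.4).
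- **Optimal sample complexity.** Least squares attains these guarantees from $O(\ell)$ corrupted, unlabeled images (Theorem 5.1). On the other hand, $\ell$ clean, labeled images can be too few (Proposition 5.2).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$. Differential entropy is $h$, discrete entropy is $H$, and $N$ is an independent standard Gaussian vector. The constants $C,c>0$ depend only on the parameters $k,L,K$ below. **They never depend on $\ell$ or on the number of pixels $d_x$.** We write $a\lesssim b$ for $a\le Cb$.

## 2 Background & Literature Review

**Exact identifiability.** Brady et al. [2023] identify objects that occupy disjoint pixels, and Lachapelle et al. [2023] treat additive decoders. Wiedemer et al. [2024] add encoder extrapolation. Brady et al. [2025] unify these results and allow low-order interactions. These theorems assume an exact fit to the population.

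**Approximate identifiability.** The closest robustness result is that of Buchholz and Schölkopf [2024]. It concerns nearly isometric mixing of independent latents, and its constants depend on the dimension. Nelson et al. [2026] and Li et al. [2026] study other forms of approximate identifiability. Jiang [2026] gives finite-sample bounds for nonlinear ICA with auxiliary variables. We use no auxiliary variables, independence or near-isometry. To our knowledge, no published result for additive decoders is uniform in the number of objects.

**Supervised additive models.** Additivity removes the curse of dimensionality in regression [Stone, 1985]. Theorem 5.1 is a counterpart in which the covariates are hidden.

**Origin of the tools.** The local-then-global plan and the nonlinearity condition come from Lachapelle et al. [2023]. Choosing a scale by pigeonholing entropy increments is a standard device, used for instance by Hochman [2014]. We turn entropy bounds into couplings with the inequality of Talagrand [1996]. One step is an elementary Gaussian analogue of the theorem of Friedgut, Kalai and Naor [2002]. Our covering argument is of the kind used in dictionary learning [Gribonval et al., 2015].

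## 3 Problem Setup

There are $\ell$ objects with $k$ latent coordinates each. Set $d=k\ell$ and $Q=[0,1]^d$, and write $z=(z_1,\dots,z_\ell)$ with $z_i\in[0,1]^k$. Fix $L,K\ge1$.

**Definition 3.1 (Smooth additive decoders).** A map $g(z)=\sum_i g_i(z_i)$ from $Q$ to $\mathbb R^{d_x}$ is *$L$-smooth* if every $g_i$ is $C^3$ and
$$\Big|\sum_i D^rg_i(z_i)\,T_i\Big|^2\le L^2\sum_i|T_i|^2\qquad\text{for all } r\in\{1,2,3\},\ z\in Q,\ T_i\in(\mathbb R^k)^{\otimes r}.$$
The class $\mathcal G_L$ consists of the $L$-smooth decoders that also satisfy $|g(z)-g(z')|\ge|z-z'|/L$ on $Q$.

**Assumption 3.2 (Ground truth).** The latent vector $Z$ has support $\mathcal Z\subseteq Q$ and a density with $h(Z)\ge-K\ell$. The decoder $g$ is $L$-smooth. For all $z\in\mathcal Z$, all $w_i\in\mathbb R^k$ and all symmetric $T_i\in\mathbb R^{k\times k}$,
$$\Big|\sum_i Dg_i(z_i)w_i+D^2g_i(z_i)T_i\Big|^2\ge L^{-2}\sum_i\big(|w_i|^2+|T_i|^2\big).\tag{3.1}$$

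**Assumption 3.3 (Connectedness).** $Z$ satisfies the Poincaré inequality $\operatorname{Var}F(Z)\le K\,\mathbb E|\nabla F(Z)|^2$ for smooth $F:\mathbb R^d\to\mathbb R$.

These are quantitative counterparts of the hypotheses of Lachapelle et al. [2023]. Inequality (3.1) corresponds to sufficient nonlinearity, the entropy bound to a regularly closed support, and the Poincaré inequality to path-connectedness.

**Assumption 3.4 (Learner).** The image $X$ is any random vector jointly distributed with $Z$. The learned decoder $\hat g=\sum_{j=1}^\ell\hat g_j$ is $L$-smooth. The code $\hat Z\in Q$ satisfies at least one of the following:

- (a) $\hat Z=\hat f(X)$ for an $L$-Lipschitz encoder $\hat f:\mathbb R^{d_x}\to Q$;
- (b) $\hat g\in\mathcal G_L$, in which case $\hat Z$ is arbitrary.

For some $0<\varepsilon\le1/16$,
$$\mathbb E|X-g(Z)|^2+\mathbb E|X-\hat g(\hat Z)|^2\le\varepsilon\ell.\tag{3.2}$$

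The first term of (3.2) measures misspecification and the second is the reconstruction loss. Case (a) imposes only upper bounds on the learner. Its decoder need not be injective.

We call $Z$ *regular* if $h(Z+tN)\le h(Z)+Kt\ell$ for $0<t\le1$. Our bounds use the modulus
$$\omega(\varepsilon)=\begin{cases}C\,\varepsilon^{1/5}\,(\log\frac1\varepsilon)^C&\text{if $Z$ is regular},\\[2pt] C\,(\log\log\frac1\varepsilon)^C\big/\log\frac1\varepsilon&\text{in general,}\end{cases}$$
with $C$ sufficiently large.

**Example 3.5.** Split the objects into independent groups of bounded size. Let the latents of each group be uniform on a fixed connected Lipschitz domain $\Omega$, such as the L-shape of Lachapelle et al. [2023]. The entropy bound and the Poincaré and log-Sobolev inequalities tensorize, so $K$ does not depend on $\ell$. This law is also regular. To see this, bound the entropy of each noised group by its cross-entropy against the density proportional to $e^{-\operatorname{dist}(y,\Omega)/t}$.

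Similarly, render each group on its own tile by a fixed sufficiently nonlinear $C^3$ decoder, and then mix all pixels by any well-conditioned linear map. This gives a value of $L$ that does not depend on $\ell$. The theorems themselves assume neither groups nor tiles.

## 4 Dimension-Free Identifiability Analysis

### 4.1 Latent Identification

We begin with a local statement, in which the assignment of slots to objects may depend on the scene.

**Theorem 4.1 (Local disentanglement).** *Under Assumptions 3.2 and 3.4,*
$$\mathbb E\,\min_{\pi}\ \sum_{i}\ \min_{R\in\mathbb R^{k\times k}}\big|Dg_i(Z_i)-D\hat g_{\pi(i)}(\hat Z_{\pi(i)})R\big|^2\le\omega(\varepsilon)\,\ell,$$
*where $\pi$ ranges over the permutations of $\{1,\dots,\ell\}$.*

Connectedness fixes the assignment and identifies the object decoders themselves.

**Theorem 4.2 (Global disentanglement).** *Under Assumptions 3.2, 3.3 and 3.4, there is a deterministic permutation $\pi$ such that the discrepancies $\Delta_i=\hat g_{\pi(i)}(\hat Z_{\pi(i)})-g_i(Z_i)$ satisfy*
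$$\sum_i\operatorname{Var}\Delta_i+\Big|\sum_i\mathbb E\Delta_i\Big|^2\le\omega(\varepsilon)\,\ell.\tag{4.1}$$

Thus slot $\pi(i)$ renders object $i$ up to a constant image, and these constants nearly cancel. Suppose in addition that $|g_i(a)-g_i(b)|\ge|a-b|/L$. Then projecting $\hat g_{\pi(i)}(\hat Z_{\pi(i)})-\mathbb E\Delta_i$ onto the range of $g_i$ recovers $Z_i$ from that one slot, with total mean squared error at most $4L^2\omega(\varepsilon)\ell$.

**Proof sketch.** The full proofs are in Appendices A.1 to A.4. At a suitable scale $\delta$, the posterior of $Z$ given a noisy copy is close to a Gaussian. A few slots may still move by much more than $\delta$, which would spoil a Taylor expansion. Recording these slots costs little entropy, so we can condition on them and keep the Gaussian approximation.

Let $\xi$ and $u$ be the rescaled true and learned displacements. By (3.1), the entries of $\xi_i$ and $\xi_i\otimes\xi_i$ lie almost in the affine span of the entries of $u_j$ and $u_j\otimes u_j$. The two lists have the same length, so the inclusion can be reversed. Hence $u_j$ is almost linear in $\xi$, and its square has almost no cross terms between objects. This forces most $u_j$ to follow a single object. Two applications of the Poincaré inequality make the conclusion global.

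**Proposition 4.3 (The general rate is nearly optimal).** *Let $k=1$, $L=4$ and $K=1$. For all $0<\varepsilon\le1/16$ and $\ell\ge\log(1/\varepsilon)$, some model satisfying Assumptions 3.2, 3.3 and 3.4 has $\sum_i\operatorname{Var}\Delta_i\ge c\ell/\log(1/\varepsilon)$ for every $\pi$.*

**Occlusion and masks.** The residual $X-g(Z)$ may depend on $Z$ in any way. Consider opaque sprites of bounded area and intensity, with each pixel reachable by boundedly many sprites. If each sprite overlaps another with probability at most $p$, the misspecification is $O(p\ell)$. For small $p$ the theorem applies, even when nearly every image contains occlusions. It also covers a learned masked decoder whose output is within mean squared error $\varepsilon\ell$ of an $L$-smooth additive one.

**Additive energies.** Mahajan [2024, Section 4.5] asks why decoders that add energy gradients disentangle in practice [Du et al., 2021, Su et al., 2024]. Suppose such a model predicts $X$ from independent noise $W$ as $W-\sum_j\nabla_WE_j(W,\hat Z_j)$. Averaging over $W$ gives an additive decoder, and by Jensen's inequality its loss is no larger. Theorem 4.2 applies whenever this decoder meets Assumption 3.4. This covers nearly additive data only. It does not settle identifiability for general additive energy models.

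### 4.2 Cartesian-Product Extrapolation

**Corollary 4.4 (Extrapolation).** *In the setting of Theorem 4.2, let $\theta=\omega(\varepsilon)$.*

1. *Form $(Z^\times,\hat Z^\times)$ by taking each pair $(Z_i,\hat Z_{\pi(i)})$ from its own independent scene. Then*
$$\mathbb E|\hat g(\hat Z^\times)-g(Z^\times)|^2\le\theta\ell.$$
*If $\hat g\in\mathcal G_L$, the encoder $\hat f(x)\in\arg\min_{u\in Q}|x-\hat g(u)|$ satisfies $\mathbb E|\hat f(g(Z^\times))-\hat Z^\times|^2\le4L^2\theta\ell$.*

2. *There is a subspace $U\subseteq\mathbb R^{d_x}$ of dimension at most $\sqrt\theta\,\ell$ with the following property. Let $Z'$ have any joint law such that each $Z'_i$ has density at most $\Lambda$ relative to the law of $Z_i$. Draw $\hat Z'_{\pi(i)}$ from the training law of $\hat Z_{\pi(i)}$ given $Z_i=Z_i'$. Then*
$$\mathbb E\operatorname{dist}\big(\hat g(\hat Z')-g(Z'),\,U\big)^2\le C\Lambda\,\theta^{1/(4k+4)}\,\ell.$$

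The proof is in Appendix A.5. The learner can sample $\hat Z^\times$ without knowing $\pi$, by shuffling slots across scenes. The resulting scenes are typically new. With independent L-shaped pairs, $Z^\times$ lies in the training support with probability $(8/9)^{\ell/2}$.

**The subspace $U$ cannot be dropped.** Let $k=1$, let $Z$ be uniform on $Q$, and let $e$ be a unit vector orthogonal to the range of $g$. Take $\hat Z=Z$ and $\hat g(z)=g(z)+e\,\ell^{-1/2}\sum_i(z_i-\frac12)$. The total training error is $1/12$. If all the $Z_i'$ equal one uniform variable, the test error is $\ell/12$.

## 5 Sample Complexity

We now strengthen Assumption 3.3 to the log-Sobolev inequality $\operatorname{Ent}F(Z)^2\le2K\,\mathbb E|\nabla F(Z)|^2$.

**Theorem 5.1 (Linearly many unlabeled images suffice).** *Suppose that Assumption 3.2 and the log-Sobolev inequality hold. Let $0<\varepsilon\le1/16$, and let $Z^{(1)},\dots,Z^{(n)}$ be independent, unobserved copies of $Z$, where*
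$$n\ \ge\ C\,\varepsilon^{-k-1}\log(1/\varepsilon)\cdot\ell.$$
*With probability at least $1-e^{-\ell^2}$, the following holds simultaneously for all images $X^{(1)},\dots,X^{(n)}$ and all $\hat g\in\mathcal G_L$ that satisfy*

- *bounded corruption: $\frac1n\sum_s|X^{(s)}-g(Z^{(s)})|^2\le\varepsilon\ell$;*
- *small training loss: $\frac1n\sum_s\min_{u\in Q}|X^{(s)}-\hat g(u)|^2\le\varepsilon\ell$.*

*For a fresh pair $(Z,X)$ with $\mathbb E|X-g(Z)|^2\le\varepsilon\ell$ and the code $\hat Z\in\arg\min_{u\in Q}|X-\hat g(u)|$, the conclusions of Theorem 4.2 and Corollary 4.4 hold.*

If $g\in\mathcal G_L$, then $g$ itself has small training loss, and hence so does least squares over $\mathcal G_L$. For regular latents, an error of $\theta$ per object is reached with $\tilde O(\theta^{-5(k+1)})\cdot\ell$ images, where the hidden factor is polylogarithmic in $1/\theta$.

**Proposition 5.2 (Linearly many images are needed).** *Let $k=1$ and $L\ge4$, let $Z$ be uniform on $Q$, and let $d_x\ge C\ell$. Consider any procedure that outputs an $L$-smooth additive decoder from $n\le\ell$ clean labeled pairs $(Z^{(s)},g(Z^{(s)}))$. Then some $g\in\mathcal G_L$ satisfying (3.1) has $\mathbb E\operatorname{dist}(g(Z),\hat g(Q))^2\ge c\ell$.*

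Here $Z^\times$ has the same law as $Z$, so part 1 of Corollary 4.4 cannot hold with a small $\theta$. The proofs are in Appendices A.6 and A.7.

## 6 Conclusion

For well-conditioned additive decoders, discovering the objects and learning to recombine them takes $\Theta(\ell)$ images at fixed accuracy. This is the same order in $\ell$ as learning with labels. The reason is that identifiability holds per object, uniformly in the size of the scene.

The results have limits. They are statistical, and we give no efficient algorithm for the least-squares problem. The learner is given $k$ and $\ell$. Uniformity in $\ell$ requires $L$ and $K$ to stay bounded, which excludes indistinguishable objects on a common canvas and a confounder that moves all objects strongly together. We do not claim that the exponents $1/5$ and $k+1$ are optimal.

## Appendix A: Supplementary Material

### A.1 Useful definitions and lemmas

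We use four standard facts. For (F2) and (F4), see Bakry et al. [2014].

- **(F1)** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [Kirszbraun, 1934].
- **(F2)** If $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, then $\operatorname{Var}F(N)\le L^2$ and $\mathbb P(|F(N)-\mathbb EF(N)|>t)\le2e^{-t^2/2L^2}$.
- **(F3)** If $\gamma=\mathcal N(y,\delta^2I)$, then $W_2^2(\nu,\gamma)\le2\delta^2\operatorname{KL}(\nu\|\gamma)$ for every law $\nu$ [Talagrand, 1996]. Optimal couplings can be chosen measurably in a parameter [Villani, 2009, Corollary 5.22].
- **(F4)** Poincaré constants are subadditive under independent sums. The Poincaré and log-Sobolev inequalities tensorize. The log-Sobolev inequality with constant $K$ implies the Poincaré inequality with constant $K$. It also gives $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/2KL^2}$ for $L$-Lipschitz $F$.

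The left sides in Theorems 4.1 and 4.2 are always $\lesssim\ell$. We may therefore assume that $\varepsilon$ is smaller than any given constant.

**Lemma A.1 (A Lipschitz code).** *There is a $C$-Lipschitz map $V:\mathbb R^d\to Q$ with $\mathbb E|V(Z)-\hat Z|^2\lesssim\varepsilon\ell$.*

*Proof.* In case (a), take $V=\hat f\circ g\circ\operatorname{proj}_Q$.

In case (b), let $u(z)$ minimize $|g(z)-\hat g(u)|$ over $Q$. The function $\rho(z)=|g(z)-\hat g(u(z))|+\sqrt{\varepsilon\ell}$ is $L$-Lipschitz on $Q$. Choose a maximal set $S\subset Q$ whose distinct points satisfy $|z-z'|\ge(\rho(z)+\rho(z'))/2L$. For such points,
$$|u(z)-u(z')|\le L\big(\rho(z)+\rho(z')+L|z-z'|\big)\le3L^2|z-z'|.$$
Extend $u|_S$ by (F1) and project onto $Q$ to obtain $V$.

By maximality, each $z\in Q$ has some $z'\in S$ with $|z-z'|\le(\rho(z)+\rho(z'))/2L$. Since $\rho$ is $L$-Lipschitz, this gives $\rho(z')\le3\rho(z)$ and $|z-z'|\le2\rho(z)/L$. Hence $|\hat g(V(z))-g(z)|\lesssim\rho(z)$. It follows that
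$$|V(Z)-\hat Z|\le L\,|\hat g(V(Z))-\hat g(\hat Z)|\lesssim|g(Z)-\hat g(\hat Z)|+\sqrt{\varepsilon\ell},$$
and (3.2) finishes the proof. ∎

From here until the end of A.4, we enlarge $L$ so that $V$ is $L$-Lipschitz. We have
$$\mathbb E|\hat g(V(Z))-g(Z)|^2\lesssim\varepsilon\ell.\tag{A.1}$$

**Lemma A.2 (A good scale).** *Put $\tau=C\varepsilon^{1/5}$ if $Z$ is regular, and $\tau=C\log\log(1/\varepsilon)/\log(1/\varepsilon)$ in general. There are $0\le\sigma\le\delta\le1$, with $\delta>0$, such that the following holds. With independent standard Gaussians $N_0,N_1$, the vectors $\tilde Z=Z+\sigma N_0$ and $Y=\tilde Z+\delta N_1$ satisfy*
$$\frac{h(Y)-h(\tilde Z)}\ell+\frac{\sigma^2}{\delta^2}+\delta^2+\frac\varepsilon{\delta^4}\le\tau.$$

*Proof.* If $Z$ is regular, take $\sigma=0$ and $\delta=\varepsilon^{1/5}$.

In general, let $T=\log(1/\varepsilon)$, $m=\lfloor T/(4\log T)\rfloor$ and $t_r=T^{-r/2}$, so that $t_m\ge\varepsilon^{1/8}$. On $[0,1]$, the function $t\mapsto h(Z+tN)$ is nondecreasing and lies between $-K\ell$ and $\frac d2\log(4\pi e)$. So for some $1\le r<m$, its increment from $t_{r+1}$ to $t_r$ is $\lesssim\ell/m$. Take $\sigma=t_{r+1}$ and $\delta^2=t_r^2-t_{r+1}^2$. Then $\sigma^2/\delta^2=1/(T-1)$, $\delta^2\le1/T$ and $\varepsilon/\delta^4\le\sqrt\varepsilon$. ∎

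We may assume $\tau\le1$. Put $\lambda=\log(e/\tau)$.

**Negligible quantities.** A nonnegative random variable is *negligible* if its expectation is at most $C\lambda^C\tau\ell$. A random set is negligible if its cardinality is. For random vectors or matrices, $a\approx b$ means that $|a-b|^2$ is negligible. We use only a bounded number of such relations. By the definition of $\omega$, it suffices to show that the quantities in Theorems 4.1 and 4.2 are negligible.

**Tame vectors.** A random vector $w\in\mathbb R^d$ is *tame* if $\sum_i|w_i|^6\,\mathbf 1\{|w_i|>C\sqrt\lambda\}$ is negligible for some $C\ge1$. This holds if its coordinates are bounded by $C\sqrt\lambda$, or if they have tails at most $2e^{-ct^2}$. Sums and differences of two tame vectors are tame.

Write $w^{(2)}=(w_i\otimes w_i)_i$. Splitting the blocks at the level $C\sqrt\lambda$ gives two rules.

- **(T1)** Let $w$ be tame, and let $0\le b_i\le C$ be random with $\sum_ib_i$ negligible. Then $\sum_ib_i|w_i|^r$ is negligible for $0\le r\le6$. In particular, we may take $b_i=\delta^2$.
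- **(T2)** If $w$ and $w'$ are tame and $w\approx w'$, then $w^{(2)}\approx w'^{(2)}$.

**Lemma A.3 (Gaussian coupling).** *Let $J$ be a countably valued function of $(Z,Y)$ with $H(J)<\infty$. On an extended probability space there is a standard Gaussian $\xi\in\mathbb R^d$, independent of $(Y,J)$, such that*
$$\mathbb E\big|(Z-Y)/\delta-\xi\big|^2\lesssim\tau\ell+H(J).$$

*Proof.* Let $\nu$ be the law of $\tilde Z$ given $(Y,J)$. Since $\mathbb E|\tilde Z-Y|^2=\delta^2d$,
$$\mathbb E\operatorname{KL}\big(\nu\,\|\,\mathcal N(Y,\delta^2I)\big)=h(\delta N_1)-h(\tilde Z\mid Y,J)\le h(\delta N_1)-h(\tilde Z\mid Y)+H(J).$$
The right side equals $h(Y)-h(\tilde Z)+H(J)$, which is at most $\tau\ell+H(J)$. Conditionally on $(Y,J)$, couple $\tilde Z$ optimally with $Y+\delta\xi$ and apply (F3). Finally, $\mathbb E|Z-\tilde Z|^2=\sigma^2d\lesssim\delta^2\tau\ell$. ∎

For square-integrable random vectors, let $\operatorname{res}(f\mid w)$ be the minimum of $\mathbb E|f-\mathcal A(w)|^2$ over affine maps $\mathcal A$.

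**Lemma A.4 (Exchange).** *Let $a$ and $b$ be random vectors of the same dimension $m$, with $\operatorname{Cov}a=I$. If $\operatorname{Cov}f\preceq\beta I$, then*
$$\operatorname{res}(f\mid a)\le2\operatorname{res}(f\mid b)+2\beta\operatorname{res}(a\mid b).$$

*Proof.* Center all variables. Let $P_a$ and $P_b$ be the orthogonal projections in $L^2$ onto the spans of the entries of $a$ and of $b$. The entries of $a$ are orthonormal, so $|P_bP_a|^2=m-\operatorname{res}(a\mid b)$ in Hilbert–Schmidt norm. Therefore
$$|(I-P_a)P_b|^2=\operatorname{rank}P_b-|P_aP_b|^2\le\operatorname{res}(a\mid b).$$
Decompose each entry of $f$ as $(I-P_a)f_r=(I-P_a)(I-P_b)f_r+(I-P_a)P_bf_r$. The squared norms of the first terms sum to at most $\operatorname{res}(f\mid b)$. Those of the second terms sum to at most $\beta\,|(I-P_a)P_b|^2$. ∎

### A.2 Conditioning on the slots that move too much

Put $\bar V(y)=\mathbb EV(y+\delta N)$ and
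$$\zeta=(Z-Y)/\delta,\qquad v=\big(V(Z)-\bar V(Y)\big)/\delta.$$
Apply Lemma A.3 with a constant $J$, and call the resulting Gaussian $\xi^\circ$. Since $V$ is Lipschitz,
$$v\approx v^\circ:=\big(V(Y+\delta\xi^\circ)-\bar V(Y)\big)/\delta.$$
By (F2), each scalar coordinate of $v^\circ$ has tails at most $2e^{-t^2/2L^2}$.

Let $M=C\sqrt\lambda$ with $C$ large. For each scalar coordinate $a$, let $J_a$ be a nearest integer to $v_a$ if $|v_a|>M$, and let $J_a=0$ otherwise. Then
$$|J_a|\le4(|v_a|-M/2)_+\le4|v_a-v_a^\circ|+4(|v_a^\circ|-M/2)_+,$$
so $J\approx0$. Comparing with the law on $\mathbb Z$ proportional to $e^{-\lambda r^2}$ gives
$$H(J)\le\sum_aH(J_a)\le\lambda\,\mathbb E|J|^2+4e^{-\lambda}d.$$
Hence $H(J)$ is negligible.

Apply Lemma A.3 again, now with this $J$, to obtain $\xi$. Define
$$u=v-J,\qquad u'=\big(V(Y+\delta\xi)-\bar V(Y)\big)/\delta.$$
Every coordinate of $u$ is bounded by $M$, and $\zeta$ is a centered Gaussian with covariance at most $2I$. Therefore
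$$\zeta\approx\xi,\qquad u\approx u',\qquad\text{and }\ \zeta,\ \xi,\ u,\ u'\ \text{ are tame}.\tag{A.2}$$

Finally, draw $Z^*$ from the law of $Z$ given $(Y,J)$, conditionally independently of $(Z,\xi)$. Let $\mathcal F$ be the $\sigma$-field generated by $(Y,J,Z^*)$. Then **$\xi$ is independent of $\mathcal F$**, and $(Z^*,Y,J)$ has the same law as $(Z,Y,J)$.

Define $\zeta^*$ and $u^*$ by putting $Z^*$ in place of $Z$. They are tame and $\mathcal F$-measurable. The vectors $p=\zeta-\zeta^*$ and $q=u-u^*$ are tame, and
$$Z-Z^*=\delta p,\qquad V(Z)-V(Z^*)=\delta q.$$

### A.3 Proof of Theorem 4.1: Local disentanglement

Let $A=[A_i]_i$ and $B$ collect the first and second derivatives of the $g_i$ at $Z_i^*$. Let $\hat A=[\hat A_j]_j$ and $\hat B$ collect those of the $\hat g_j$ at $V_j(Z^*)$. All four matrices are $\mathcal F$-measurable and have operator norm at most $L$. In this section, "affine" means affine with $\mathcal F$-measurable coefficients. No bound on these coefficients is needed.

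**Step 1: The true features are almost affine in the learned features.** By (A.1) and $\varepsilon/\delta^4\le\tau$, the reconstruction errors at $Z$ and at $Z^*$ are $\approx0$ even after division by $\delta^2$. After the same division, the Taylor remainders beyond second order have squared norm $\lesssim\delta^2\sum_i(|p_i|^6+|q_i|^6)$. This is negligible by (T1). Hence
$$\delta^{-1}Ap+\tfrac12Bp^{(2)}\approx\delta^{-1}\hat Aq+\tfrac12\hat Bq^{(2)}.\tag{A.3}$$
Multiplying by $\delta$ and using (T1) gives
$$Ap\approx\hat Aq.\tag{A.4}$$

Almost surely $Z^*\in\mathcal Z$. So by (3.1), $A$ has a left inverse $A^\dagger$ of norm at most $L$. The same holds for $[A,B]$, with $B$ acting on symmetric tensors. Applying $A^\dagger$ to (A.4) shows that $\xi$ is $\approx$ an affine function of $u$.

Applying the second left inverse to (A.3) shows that $p$ and $p^{(2)}$ are $\approx$ affine functions of $(u,u^{(2)})$. Substitute these approximations into $\zeta=p+\zeta^*$. On the blocks with $|\zeta_i^*|\le C\sqrt\lambda$, substitute them also into
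$$\zeta_i\otimes\zeta_i=p_i\otimes p_i+p_i\otimes\zeta_i^*+\zeta_i^*\otimes p_i+\zeta_i^*\otimes\zeta_i^*.$$
The remaining blocks form a negligible $\mathcal F$-measurable set. On them we approximate $\zeta_i\otimes\zeta_i$ by zero, at negligible cost by (T1). With (A.2) and (T2), we conclude that $(\xi,\xi^{(2)})$ is $\approx$ an affine function of $(u,u^{(2)})$.

**Step 2: The code is almost linear.** Let $R=\mathbb E[u'\xi^\top\mid\mathcal F]$, with $k\times k$ blocks $R_{ji}$. Given $\mathcal F$, the vector $u'$ is centered, and its best affine predictor from $\xi$ is $R\xi$. By (F2), $\operatorname{Cov}(u'\mid\mathcal F)\preceq L^2I$. Thus $\|R\|\le L$ and $R\xi$ is tame.

Apply Lemma A.4 conditionally on $\mathcal F$, with $a=\xi$, $b=u$ and $f=u'$. Taking expectations gives
$$u\approx u'\approx R\xi.\tag{A.5}$$
By (A.2) and (A.4), $A\xi-\hat Au'$ is $\approx$ an $\mathcal F$-measurable vector. Projecting onto the entries of $\xi$, conditionally on $\mathcal F$, gives
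$$A\approx\hat AR.\tag{A.6}$$

**Step 3: Cross terms are negligible.** For any block-diagonal matrix $T$,
$$\operatorname{Var}(\xi^\top R^\top TR\xi\mid\mathcal F)\le2|R^\top TR|^2\le2L^4|T|^2.$$
So $f=(R\xi)^{(2)}$ has conditional covariance at most $2L^4I$. Also $f\approx u^{(2)}$, by (A.5) and (T2).

Let $a$ list the distinct entries of $(\xi,\xi^{(2)})$, with the squares divided by $\sqrt2$. Then $\operatorname{Cov}a=I$. Let $b$ list the corresponding entries of $(u,u^{(2)})$. By Step 1 and Lemma A.4, the conditional residual of $f$ on $a$ is negligible.

We now compute this residual. Fix a slot $j$ and put $S_i=R_{ji}\xi_i$. The residual of $(\sum_iS_i)^{\otimes2}$ is $\sum_{i<i'}(S_i\otimes S_{i'}+S_{i'}\otimes S_i)$. Its terms are orthogonal in $L^2$, and each has mean square at least $2|R_{ji}|^2|R_{ji'}|^2$. Hence
$$\sum_j\sum_{i\ne i'}|R_{ji}|^2|R_{ji'}|^2\quad\text{is negligible}.\tag{A.7}$$

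**Step 4: Extracting a matching.** Let $s_j=\sum_i|R_{ji}|^2$, let $\iota(j)$ maximize $|R_{ji}|$ over $i$, and let $o_j=s_j-|R_{j\iota(j)}|^2$. The inner sum in (A.7) is at least $s_jo_j$.

Call a slot *light* if $s_j\le1/(4L^4)$. Let $m$ be the number of light slots, and let $\Pi$ project onto their coordinates. Put $S=A^\dagger\hat A$, so that $\|S\|\le L^2$. By (A.6), $SR\approx I$. The $d\times d$ matrix $S(I-\Pi)R$ has rank at most $d-m$. Therefore
$$\sqrt m\le|I-S(I-\Pi)R|\le|I-SR|+L^2|\Pi R|\le|I-SR|+\sqrt m/2.$$
So $m$ is negligible. Together with (A.7), this shows that $\sum_jo_j$ is negligible.

In other words, $R\approx R^0$, where $R^0$ keeps only the blocks $R_{j\iota(j)}$. Since $\xi$ is independent of $\mathcal F$, relations (A.5) and (A.6) give $u\approx R^0\xi$ and $A\approx\hat AR^0$.

An object with no preimage under $\iota$ contributes $|A_i|^2\ge L^{-2}$ to $|A-\hat AR^0|^2$. These objects therefore form a negligible set. There are as many slots as objects, so the objects with several preimages are no more numerous than those with none.

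Let $\mathcal M$ be the set of pairs $(i,j)$ with $\iota^{-1}(i)=\{j\}$ and $|A_i-\hat A_jR_{ji}|\le1/(8L)$. This is an $\mathcal F$-measurable partial matching. The second condition removes a negligible set of pairs, again because $A\approx\hat AR^0$. Using also $\zeta\approx\xi$, we obtain that
$$\big(\ell-\#\mathcal M\big)+\sum_{(i,j)\in\mathcal M}\Big(|A_i-\hat A_jR_{ji}|^2+|u_j-R_{ji}\zeta_i|^2\Big)\quad\text{is negligible}.\tag{A.8}$$

Complete $\mathcal M$ to a permutation and use the zero matrix on the added pairs. Since $Z^*$ has the law of $Z$, this proves Theorem 4.1 for the code $V(Z)$, with matrices of operator norm at most $L$. Replacing $V(Z)$ by $\hat Z$ then costs $\lesssim\varepsilon\ell$, by Lemma A.1. ∎

### A.4 Proof of Theorem 4.2: Global disentanglement

**Lemma A.5 (From local to global).** *Let $F$ be a $C$-Lipschitz map from $\mathcal Z$ to a Euclidean space of any dimension. If $(F(Z)-G)/\delta\approx0$ for some $\mathcal F$-measurable $G$, then $\operatorname{Var}F(Z)$ is negligible.*

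*Proof.* Extend $F$ by (F1) and put $\bar F(y)=\mathbb EF(y+\delta N)$. By (A.2), $F(Z)/\delta\approx F(Y+\delta\xi)/\delta$. The best $\mathcal F$-measurable predictor of $F(Y+\delta\xi)$ is $\bar F(Y)$. Therefore
$$\big(F(Y+\delta\xi)-\bar F(Y)\big)/\delta\approx0.$$
We have $D\bar F(y)=\delta^{-1}\mathbb E[(F(y+\delta N)-\bar F(y))N^\top]$, so Bessel's inequality gives $D\bar F(Y)\approx0$.

By (F4), $Y$ has Poincaré constant at most $K+2$. Applying this to each coordinate of $\bar F$ shows that $\operatorname{Var}\bar F(Y)$ is negligible. Finally, $F(Z)\approx\bar F(Y)$ because $\delta\le1$. ∎

**Step 1: A Lipschitz version of the matching.** For $z\in\mathcal Z$, set
$$\psi_{ij}(z)=\min_{\|T\|\le L}\big|Dg_i(z_i)-D\hat g_j(V_j(z))\,T\big|,\qquad\Phi_{ij}(z)=\chi(\psi_{ij}(z)).$$
Here $T$ ranges over $k\times k$ matrices. The function $\chi$ equals $1$ on $[0,1/(4L)]$, equals $0$ on $[1/(2L),\infty)$, and is linear in between. Between two points $z$ and $z'$, both $\psi_{ij}$ and $\Phi_{ij}$ change by
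$$\lesssim|z_i-z_i'|+|V_j(z)-V_j(z')|.\tag{A.9}$$

*Each column of $\Phi(z)$ has at most one nonzero entry.* Otherwise, for some $i\ne i'$, the matrix $[Dg_i,Dg_{i'}]$ with $2k$ columns would be at distance less than $1/L$ from a matrix of rank at most $k$. This contradicts (3.1).

*Each row has at most $4L^6$ nonzero entries.* Suppose row $i$ has $m$ of them, with minimizers $T_j$. For a unit vector $w\in\mathbb R^k$,
$$\frac m{2L}\le m\,|Dg_iw|-\frac m{2L}\le\Big|\sum_jD\hat g_j\,T_jw\Big|\le L^2\sqrt m.$$

These two facts and (A.9) show that $\Phi$ is $C$-Lipschitz on $\mathcal Z$ in Frobenius norm.

**Step 2: The matching is almost constant.** Call column $j$ *stable* if $(i,j)\in\mathcal M$ for some $i$ and $\delta(|p_i|+|q_j|)\le c$. Choose $c$ so small that (A.9) then gives $\psi_{ij}(Z)\le1/(4L)$. A stable column equals the $i$th basis vector at both $Z$ and $Z^*$. By (A.8) and (T1), the unstable columns form a negligible set.

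Let $\mathcal B$ be the set of entries in unstable columns that are nonzero at $Z$ or at $Z^*$. This set is negligible, and it meets each row and each column at most $C$ times. By (A.9),
$$|\Phi(Z)-\Phi(Z^*)|^2/\delta^2\lesssim\sum_{(i,j)\in\mathcal B}\big(|p_i|^2+|q_j|^2\big),$$
which is negligible by (T1). Lemma A.5 gives $\Phi(Z)\approx\bar\Phi:=\mathbb E\Phi(Z)$. Since $Z^*$ has the law of $Z$, also $\Phi(Z^*)\approx\bar\Phi$.

Call an entry of $\bar\Phi$ *large* if it exceeds $1/2$. Column sums are at most one, so each column has at most one large entry. In each row $i$ that has a large entry, select one such column and call it $\pi(i)$. This selection is injective. Extend it to a permutation.

Every $(i,j)\in\mathcal M$ has $\Phi_{ij}(Z^*)=1$. So all but a negligible set of these pairs are large entries of $\bar\Phi$. Consequently the rows without a large entry form a negligible set, and so do the columns that were not selected. If $(i,j)$ is large and column $j$ was selected, then $j=\pi(i)$. We conclude that the $\mathcal F$-measurable set
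$$\mathcal I=\{i:(i,\pi(i))\in\mathcal M\}$$
has a negligible complement.

**Step 3: Linking the object decoders.** Let $F_i(z)=\hat g_{\pi(i)}(V_{\pi(i)}(z))-g_i(z_i)$. The stacked map $F=(F_i)_i$ is $C$-Lipschitz. By Taylor's formula and (T1),
$$\big(F(Z)-F(Z^*)\big)/\delta\approx\big(\hat A_{\pi(i)}q_{\pi(i)}-A_ip_i\big)_i.$$
The components outside $\mathcal I$ are negligible by (T1). For $i\in\mathcal I$ and $j=\pi(i)$, the component equals
$$\hat A_j(u_j-R_{ji}\zeta_i)+(\hat A_jR_{ji}-A_i)\zeta_i+\big(A_i\zeta_i^*-\hat A_ju_j^*\big).$$
The last term is $\mathcal F$-measurable. The first two terms have a negligible sum of squares, by (A.8) and (T1). Lemma A.5 now shows that $\sum_i\operatorname{Var}F_i(Z)$ is negligible.

By Lemma A.1, $\sum_i\mathbb E|F_i(Z)-\Delta_i|^2\lesssim\varepsilon\ell$. By (3.2), $|\sum_i\mathbb E\Delta_i|^2\le2\varepsilon\ell$. This proves (4.1). ∎

### A.5 Proof of Corollary 4.4: Extrapolation

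**Part 1.** The difference $\hat g(\hat Z^\times)-g(Z^\times)$ is a sum of independent copies of the $\Delta_i$. Its mean square is exactly the left side of (4.1). For the encoder, the definition of $\mathcal G_L$ and the minimizing property give
$$|\hat f(g(Z^\times))-\hat Z^\times|\le2L\,|\hat g(\hat Z^\times)-g(Z^\times)|.$$

**Part 2.** The left side is always $\lesssim\ell$, so we may assume $\theta\le1$. Put $w_i=(Z_i,\hat Z_{\pi(i)})\in[0,1]^{2k}$. Then $\sum_i\Delta_i=F(w)$ for an additive $2L$-Lipschitz map $F$.

Partition $[0,1]^{2k}$ into $m^{2k}$ equal cubes. Call a cube $a$ *frequent for $i$* if $\mathbb P(w_i\in a)\ge\kappa$. For such a cube, put $b_{ia}=\mathbb E[\Delta_i\mid w_i\in a]-\mathbb E\Delta_i$. By (4.1), the matrix $\sum_{i,a}b_{ia}b_{ia}^\top$ has trace at most $\theta\ell/\kappa$. Let $U$ be spanned by its eigenvectors with eigenvalue above $\sqrt\theta/\kappa$. Then $\dim U\le\sqrt\theta\,\ell$.

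Let $w'$ be the test point, let $a_i$ be the cube containing $w_i'$, and let $I$ be the set of $i$ for which $a_i$ is frequent. Each $w_i'$ has density at most $\Lambda$ relative to the law of $w_i$. Hence $\mathbb E(\ell-\#I)\le\Lambda m^{2k}\kappa\ell$.

Resample each $w_i'$ from its training law, conditioned on $a_i$ if $i\in I$ and unconditioned otherwise. The Lipschitz bound and Jensen's inequality give
$$\Big|F(w')-\sum_i\mathbb E\Delta_i-\sum_{i\in I}b_{ia_i}\Big|^2\lesssim\ell/m^2+(\ell-\#I).$$
The coefficient vector of the last sum has squared norm at most $\ell$. So that sum has squared distance at most $\sqrt\theta\,\ell/\kappa$ from $U$. Taking $\kappa=\theta^{1/4}$ and $m=\lceil\theta^{-1/(8k+8)}\rceil$ gives the claim. ∎

### A.6 Proof of Theorem 5.1: Sample complexity

Put $\eta=\sqrt{\varepsilon\ell}$. Say that $\hat g$ *fits* if it meets the two conditions of the theorem for some images. In that case, the empirical root mean square of $\operatorname{dist}(g(Z^{(s)}),\hat g(Q))$ is at most $2\eta$. In particular, $|\hat g(0)-g(0)|\lesssim\sqrt\ell$.

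**Step 1: Removing the pixel dimension.** Let $\Gamma\subset[0,1]^k$ be a grid of mesh at most $\sqrt\varepsilon$ that contains $0$ and has $m\lesssim\varepsilon^{-k/2}$ points. The set $g(\Gamma^\ell)$ spans a subspace $E_0$ of dimension at most $D=m\ell+1$. Let $P_0$ be the orthogonal projection onto $E_0$. Then $|P_0g-g|\lesssim\eta$ on $Q$.

Similarly, $\hat g(Q)$ is within Hausdorff distance $C\eta$ of
$$\hat g(\Gamma^\ell)=\{b+G\,e(a):a\in\Gamma^\ell\}.$$
Here $b=\hat g(0)$, and $e(a)\in\mathbb R^{m\ell}$ is the concatenated one-hot encoding, which has norm $\sqrt\ell$. The matrix $G$ has columns $\hat g_j(\gamma)-\hat g_j(0)=\int_0^1D\hat g_j(t\gamma)\gamma\,dt$. For each fixed $\gamma\in\Gamma$, these $\ell$ columns form a matrix of operator norm at most $L\sqrt k$. Hence $\|G\|\le L\sqrt{km}$.

Pad the images with zeros if necessary, and fix a subspace $E_1\perp E_0$ of dimension $D$. Some orthogonal map fixes $E_0$ pointwise and sends $b$ and the columns of $G$ into $E_0\oplus E_1$. It preserves distances to all points of $E_0$, including $g(0)$.

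**Step 2: Covering.** Within $E_0\oplus E_1$, cover the possible matrices $G$ to accuracy $\sqrt\varepsilon$ in operator norm, and the possible vectors $b$ to accuracy $\eta$. The volume bound for balls in a normed space gives a deterministic family $\mathcal S$ of finite sets with
$$\log\#\mathcal S\lesssim Dm\ell\log(1/\varepsilon)\lesssim\varepsilon^{-k}\ell^2\log(1/\varepsilon).$$
For $S\in\mathcal S$, put $\rho_S(z)=\operatorname{dist}(P_0g(z),S)$. For every fitting $\hat g$, there is $S\in\mathcal S$ such that
$$\sup_{z\in Q}\big|\rho_S(z)-\operatorname{dist}(g(z),\hat g(Q))\big|\lesssim\eta.\tag{A.10}$$

**Step 3: Concentration.** The statistic $W_S=\big(\frac1n\sum_s\rho_S(Z^{(s)})^2\big)^{1/2}$ is an $(L/\sqrt n)$-Lipschitz function of the sample. By (F4),
$$\big(\mathbb E\rho_S(Z)^2\big)^{1/2}=(\mathbb EW_S^2)^{1/2}\le\mathbb EW_S+L\sqrt{K/n},\qquad\mathbb P(W_S\le\mathbb EW_S-\eta)\le e^{-n\varepsilon\ell/2KL^2}.$$
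For the stated $n$, we have $L\sqrt{K/n}\lesssim\eta$. A union bound shows that, with probability at least $1-e^{-\ell^2}$, we have $W_S>\mathbb EW_S-\eta$ for all $S\in\mathcal S$.

On this event, (A.10) gives $\mathbb E\operatorname{dist}(g(Z),\hat g(Q))^2\lesssim\varepsilon\ell$ for every fitting $\hat g$. So the nearest-point code of a fresh image satisfies Assumption 3.4(b), with $C\varepsilon$ in place of $\varepsilon$. Theorem 4.2 and Corollary 4.4 apply, and the constant in $\omega$ absorbs the factor $C$. If $C\varepsilon>1/16$, the conclusions are trivial once that constant is large. ∎

### A.7 Proofs of the lower bounds

Let $\varphi(z)=(z_i,z_i^2)_{i\le\ell}\in\mathbb R^{2\ell}$. This decoder lies in $\mathcal G_4$. It satisfies (3.1), because the matrix $\left(\begin{smallmatrix}1&0\\2z_i&2\end{smallmatrix}\right)$ has determinant $2$ and norm at most $3$.

**Proof of Proposition 4.3.** Take $g=\varphi$, $X=g(Z)$ and $m=\lfloor\ell/\log(1/\varepsilon)\rfloor\le\ell/2$. Draw $m$ independent pairs of latents uniformly from the strip $\{(a,b)\in[0,1]^2:|a-b|\le\sqrt\varepsilon/2\}$. Draw the other latents independently and uniformly from $[0,1]$.

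Then $h(Z)\ge m\log(\sqrt\varepsilon/2)\ge-\ell$. The uniform law on a convex planar domain of diameter $r$ has Poincaré constant at most $r^2/\pi^2$ [Payne and Weinberger, 1960]. So Assumption 3.3 holds with $K=1$, by (F4).

For each pair $(i,i')$, let $\hat g_i=g_i+g_{i'}$ and $\hat g_{i'}=0$. Leave the other block decoders unchanged. Let $\hat Z=Z$, which a $1$-Lipschitz encoder reads off from $X$. The decoder $\hat g$ is $4$-smooth, and its loss is at most $5m\varepsilon/4\le\varepsilon\ell$.

Every permutation assigns $m$ objects to the zero decoders. Each $Z_i$ has density at most $2$, so each of these objects has $\operatorname{Var}\Delta_i\ge\operatorname{Var}Z_i\ge1/48$. ∎

**Proof of Proposition 5.2.** Let $g=O\varphi$, where $O:\mathbb R^{2\ell}\to\mathbb R^{d_x}$ is a uniformly random linear isometry. Let $E$ be the span of the vectors $\varphi(Z^{(s)})$, so that $\dim E\le\ell$. Given the data, the restriction of $O$ to $E^\perp$ is a uniformly random isometry into $(OE)^\perp$.

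We have $\operatorname{Cov}\varphi(Z)\succeq c_0I$ for an absolute constant $c_0>0$. So for a fresh $Z$, the component $w$ of $\varphi(Z)$ in $E^\perp$ satisfies $\mathbb E|w|^2\ge c_0\ell$.

By the grid argument of A.6, $\hat g(Q)$ lies within $\sqrt{c_0\ell/8}$ of a subspace $\hat E$ of dimension $\lesssim\ell$, which depends only on the output of the procedure. Project $g(Z)$ onto $(\hat E+OE)^\perp$. If $d_x\ge C\ell$, this keeps at least half of $|Ow|^2$ in expectation. Hence $\mathbb E\operatorname{dist}(g(Z),\hat E)^2\ge c_0\ell/2$.

The triangle inequality in $L^2$ then gives $\mathbb E\operatorname{dist}(g(Z),\hat g(Q))^2\ge c_0\ell/8$. This holds on average over $O$, and hence for some $O$. ∎
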